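\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\sky}{\operatorname{sky}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nsearch}{\mathbf{NoisySearch}}
\newcommand{\nmax}{\mathbf{NoisyMax}}
\newcommand{\groupsky}{\mathbf{GroupSkyline}}
\newcommand{\guesssky}{\mathbf{GuessSkyline}}
\newcommand{\incomplete}{\textnormal{\textsc{incomplete}}}

\begin{document}
\title{Noisy Skylines by Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Groz, Mallmann-Trenn, Mathieu and Verdugo proved that the skyline of $n$ points in dimension $d$ can be found with $O(nd\log(dk/\delta))$ noisy comparisons, where $k$ is the size of the skyline and $\delta$ is the probability of failure. We give a short proof of this theorem, with the same running time. The algorithm cuts the input into arbitrary groups, sorts each group, and repeatedly takes the maximum of the group maxima. It relies only on noisy binary search and noisy maximum finding. One further lemma lowers the number of comparisons to $O(nd\log(k/\delta))$ in every dimension. This also implies their bound for high dimensions, and answers a question that they left open even for exact comparisons.
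\end{abstract}

\section{Introduction}\label{sec:intro}

Finding the maximal elements of a set of vectors is a classical task in computational geometry~\cite{KLP75} and in databases~\cite{BKS01}. A point $q$ \emph{strictly dominates} a point $p$ if $q_i\ge p_i$ for all coordinates $i$, and $q_i>p_i$ for at least one. The \emph{skyline} $\sky(X)$ of a set $X$ is what remains after deleting every point that another point of $X$ strictly dominates.
\medskip

\noindent{\it Model and parameters.}
We work in the noisy comparison model of Feige, Raghavan, Peleg and Upfal~\cite{FRPU94}, which Groz and Milo~\cite{GM15} applied to skylines as a model of crowdsourcing. The input $X$ consists of $n$ points in dimension $d$. It can be accessed only through queries ``is $p_i<q_i$?'', and each answer is wrong with probability at most $1/3$, independently of all others. The algorithm is given $\delta\in(0,1/2)$ and must return $\sky(X)$ with probability at least $1-\delta$. It does not know $k=|\sky(X)|$.

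The main theorem of Groz, Mallmann-Trenn, Mathieu and Verdugo~\cite{GMMV20} is that $O(nd\log(dk/\delta))$ queries and $O(nd\log(dk/\delta)+ndk)$ time suffice. For high dimensions they give a second algorithm, whose query complexity and running time are $O(ndk\log(k/\delta))$. They also give an $\Omega(nd\log k)$ lower bound for $d\le k$, which is neither used nor reproved here.
\medskip

\noindent{\it Contributions.}
We derive both upper bounds from one algorithm; see Figure~\ref{fig:bounds}.
\begin{itemize}
\item We give a short proof of the main theorem of~\cite{GMMV20}, including its running time (Theorem~\ref{thm:main}). Ties and repeated points are allowed, and the algorithm makes no random choices.
\item By changing one subroutine, we obtain $O(nd\log(k/\delta))$ queries and $O(nd\log(k/\delta)+ndk)$ time (Theorem~\ref{thm:high}). For constant $\delta$, this query bound was conjectured in the first version of that paper~\cite{MMV17}. The later version~\cite{GMMV20} lists it as open even without noise.
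\end{itemize}

\begin{figure}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & low dimension & high dimension\\\hline
\cite{GM15} & $O(ndk\log(dk/\delta))$ & $O(ndk^2\log(k/\delta))$\\\hline
\cite{GMMV20} & $O(nd\log(dk/\delta))$ & $O(ndk\log(k/\delta))$\\\hline
Theorem~\ref{thm:high} & \multicolumn{2}{c|}{$O(nd\log(k/\delta))$}\\\hline
\end{tabular}
\caption{Output-sensitive query bounds. Each holds for every $d$; the columns show the intended regime.}\label{fig:bounds}
\end{figure}

\noindent{\it Technical core of the proof.}
The proof in~\cite{GMMV20}, the only earlier one we know, builds a grid of buckets from a random sample. It bounds the load of each slab of the grid and the number of misplaced points, and it detects falsely occupied buckets with a dedicated subroutine. An analysis of four types of buckets then shows that few points survive pruning, and these are handed to the second skyline algorithm.

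None of these steps is needed here. The next skyline point is always the maximum of $X$ in a suitable total order. We cut $X$ arbitrarily into small groups and sort each group in every coordinate. In each round, every group nominates its own maximum. There are so few nominees that we can afford to compare them from scratch. Many groups may be sorted incorrectly, but we never have to detect them or count them. \emph{Only the group that contains the true maximum has to be right}, because its nominee beats whatever the other groups propose.
\medskip

\noindent{\it Related work.}
Grouping the input and repeatedly squaring a guess of the output size is Chan's technique for convex hulls~\cite{Chan96}. It was applied to planar skylines with exact comparisons by Nielsen~\cite{Nielsen96}, and our algorithm has the same outline as Cabello's version of that method~\cite[Section~3]{Cabello21}. Two further ingredients come from~\cite{GM15}: sorting every coordinate to learn all dominance relations, and generating the skyline by repeatedly selecting the lexicographically largest point not yet dominated. The ideas of tolerating errors on non-skyline points, and of rechecking the claims of an unreliable data structure, both appear in~\cite{GMMV20}. What we add is the observation that grouping makes these errors harmless without any repair, together with Lemma~\ref{lem:checked}, which removes $d$ from the logarithm. For other geometric problems with noisy primitives, see~\cite{EGS25}.
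\medskip

\noindent{\it Organization.}
Section~\ref{sec:prelim} states the two classical subroutines. Section~\ref{sec:low} contains the whole proof of the main theorem. Section~\ref{sec:high} gives the improvement for high dimensions.

\section{Preliminaries}\label{sec:prelim}

Points are identified by their index in the input, so two points may agree in some or all coordinates. The \emph{lexicographic order} compares two points at the first coordinate where they differ, and by index if there is none. If $q$ strictly dominates $p$, then $q$ is lexicographically larger than $p$.

A majority vote over $O(\log(1/\eps))$ repetitions answers a query with error probability at most $\eps$. The only other result we use is the following.

\begin{theorem}[\cite{FRPU94}]\label{thm:frpu}
Let $m\ge1$ and $0<\eps\le 1/2$. Suppose that comparisons between items of a totally ordered set err independently, each with probability at most $1/3$. There are deterministic algorithms for the following tasks, each failing with probability at most $\eps$.
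\begin{itemize}
\item $\nsearch$ locates an item in a sorted list of $m$ items with $O(\log(m/\eps))$ comparisons.
\item $\nmax$ finds the maximum of $m$ items with $O((m-1)\log(1/\eps))$ comparisons.
\end{itemize}
The bounds on the number of comparisons hold whatever answers are received.
\end{theorem}

We write $m-1$ to record that a single item requires no comparison. $\nmax$ is a knockout tournament with repeated matches, and $\nsearch$ is a walk with backtracking on a balanced search tree. Both spend constant time per comparison. We store lists as balanced trees. Rebalancing requires no comparisons (see~\cite[Section~5.1]{EGS25}), so inserting an item also takes $O(\log(m/\eps))$ time.

\section{Skyline Computation in Low Dimension}\label{sec:low}

We first describe the skyline as a sequence of maxima. We then compute this sequence given a guess $K$ for its length, and finally remove the need for a guess.

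\subsection{Skyline Points as Successive Maxima}

Say that a set $S\subseteq X$ \emph{covers} $p$ if $p\in S$ or some point of $S$ strictly dominates $p$. Let $\prec_S$ be the total order on $X$ that puts the covered points below the uncovered ones, and is lexicographic within each of the two classes. Let $s_1,\dots,s_k$ be the skyline points in decreasing lexicographic order. Put $S_j=\{s_1,\dots,s_j\}$ for $0\le j\le k$, and $s_{k+1}=s_1$.

\begin{lemma}\label{lem:greedy}
For $1\le j\le k+1$, the maximum of $X$ under $\prec_{S_{j-1}}$ is $s_j$.
\end{lemma}
\begin{proof}
Strict dominance is a partial order on a finite set, so every point $p$ is covered by some $\{s_\ell\}$, and is then lexicographically at most $s_\ell$. Let $j\le k$. If $S_{j-1}$ does not cover $p$, then $\ell\ge j$, so $p$ is lexicographically at most $s_j$. As $s_j$ itself is uncovered, it is the maximum. For $j=k+1$ all points are covered, and the lexicographically largest one is $s_1$.
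\end{proof}

\subsection{Tables}

Fix an integer $K\ge3$ and put $\eps=K^{-10}$. A \emph{table} stores at most $2K^3$ points in $d$ lists. List $i$ is meant to be sorted by coordinate $i$, with ties broken by index, and it records which neighbours are tied. A table is built by inserting points one at a time. To insert a point, we locate it in each list with $\nsearch$ and test it for a tie with each of its two neighbours by majority vote. Each search and each vote is run with error probability $\eps/(6K^3)$.

A list becomes \emph{faulty} at the first failure of one of its searches or votes. It undergoes at most $6K^3$ of them. Hence, however the inserted points are chosen,
\begin{equation}\label{eq:table}
\begin{gathered}
\text{an insertion takes $O(d\log K)$ queries and time, and}\\
\text{each list has probability at most $\eps$ of ever becoming faulty.}
\end{gathered}
\end{equation}

One pass over the lists gives every point its rank in each coordinate, with tied points sharing a rank. To \emph{read} a pair of points is to decide from these ranks which of the two is lexicographically larger, and whether it strictly dominates the other. A reading takes $O(d)$ time and no queries. If no list is faulty, all readings are correct.

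\subsection{Algorithm and Bounds}

In the algorithm below the groups never change. The table of a group $G$ stores $G\cup S$, but only points of $G$ are marked or nominated by $G$.

\begin{algorithm}[H]
\caption*{{\bf Algorithm} $\groupsky(X,K)$ \quad (see Theorem~\ref{thm:bounded})\\
{\bf input}: a set $X$ of points, an integer $K\ge 3$\\
{\bf output}: $\sky(X)$ if $k<K$, and \incomplete\ otherwise}
\begin{algorithmic}[1]
\STATE Split $X$ into $g=\lceil n/K^3\rceil$ groups of at most $K^3$ points, and build a table for each group.
\STATE $S\gets\emptyset$; all points are unmarked.
\FOR{round $j=1,\dots,K$}
\STATE Each group reads its table to nominate its lexicographically largest unmarked point, or its lexicographically largest point if all are marked.\label{line:nominate}
\STATE $s\gets$ the maximum of the nominees under $\prec_S$, found by $\nmax$ with error probability $\eps$. Each time $\nmax$ compares two points $p,q$, build a new table for $S\cup\{p,q\}$ and read the answer from it.\label{line:max}
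\STATE {\bf if} $s\in S$ {\bf then return} $S$ {\bf else} $S\gets S\cup\{s\}$.
\STATE Each group inserts $s$ into its table, if absent, and reads the table to mark those of its points that $\{s\}$ covers.\label{line:mark}
\ENDFOR
\RETURN \incomplete
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bounded}
Let $K\ge\max(d,3)$, and let $r$ be the number of rounds executed by $\groupsky(X,K)$.
\begin{enumerate}
\item[(a)] The algorithm always uses $O(nd\log K)$ queries and $O(nd\log K+ndr)$ time.
\item[(b)] With probability at least $1-1/K$, we have $r=\min(K,k+1)$, and the output is $\sky(X)$ if $k<K$ and \incomplete\ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $|S|\le\min(n,K)$ and $g-1<n/K^3$. So the table of each group holds at most $K^3+K$ points, and together these tables receive at most $n+g|S|\le3n$ insertions. By~\eqref{eq:table}, this costs $O(nd\log K)$ queries and time. Computing ranks, nominating and marking take $O(nd)$ time per round and no queries. A comparison on line~\ref{line:max} needs at most $K+1$ insertions and $2K$ readings. Over all rounds, that line therefore costs
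\[
K\cdot O\Bigl(\frac{n}{K^3}\log K\Bigr)\cdot O(Kd\log K)=O(nd)
\]
queries and time.

(b) Call round $j$ \emph{right} if it selects $s=s_j$. Since $s_1,\dots,s_k$ are distinct and $s_{k+1}=s_1$, it suffices that the first $\min(K,k+1)$ rounds are right. Fix $j\le\min(K,k+1)$, let $G$ be the group containing $s_j$, and suppose that the earlier rounds were right, so that $S=S_{j-1}$.

If all readings of the table of $G$ so far are correct, then the marked points of $G$ are exactly its covered points, and $G$ nominates its maximum under $\prec_S$. By Lemma~\ref{lem:greedy}, this nominee is $s_j$, and it is the maximum of all the nominees, whatever the other groups propose. So round $j$ can be the first wrong round only if the table of $G$ gives a wrong reading or $\nmax$ fails.

By~\eqref{eq:table}, any given table has probability at most $d\eps\le1/3$ of ever giving a wrong reading. This bounds the probability of the first event. It also shows that each comparison on line~\ref{line:max} errs with probability at most $1/3$. Given $S$ and the nominees, these errors are independent, since each comparison has a table of its own. Thus the second event has probability at most $\eps$. Summing over $j$, the probability of failure is at most $K(d\eps+\eps)\le1/K$.
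\end{proof}

As $k$ is unknown, we square the guess until it is large enough, following~\cite{Chan96}.

\begin{algorithm}[H]
\caption*{{\bf Algorithm} $\guesssky(X,K_0)$ \quad (see Theorem~\ref{thm:main})\\
{\bf input}: a set $X$ of points, a first guess $K_0\ge3$\\
{\bf output}: $\sky(X)$}
\begin{algorithmic}[1]
\STATE Run $\groupsky(X,K)$ for $K=K_0,K_0^2,K_0^4,\dots$ until the output is not \incomplete.
\RETURN that output
\end{algorithmic}
\end{algorithm}

\begin{theorem}[main theorem of~\cite{GMMV20}]\label{thm:main}
Let $\delta\in(0,1/2)$ and $K_0=\max(d,\lceil2/\delta\rceil)$. With probability at least $1-\delta$, $\guesssky(X,K_0)$ returns $\sky(X)$ using $O(nd\log(dk/\delta))$ queries and $O(nd\log(dk/\delta)+ndk)$ time.
\end{theorem}
\begin{proof}
The sum of $1/K$ over all guesses is at most $2/K_0\le\delta$. So with probability at least $1-\delta$, every call behaves as in Theorem~\ref{thm:bounded}(b). The algorithm then returns $\sky(X)$ at the first guess $K^*>k$, and $K^*\le\max(K_0,k^2)$. The logarithms of the guesses tried sum to at most $2\log K^*$. The guesses before $K^*$ sum to at most $2k$, so there are at most $3k+1$ rounds in all. By Theorem~\ref{thm:bounded}(a), the total is $O(nd\log(K_0k))$ queries and $O(nd\log(K_0k)+ndk)$ time.
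\end{proof}

\begin{remark}\label{rem:expect}
The same bounds hold in expectation, failed executions included. The bound on the calls before $K^*$ always holds. Any one call executes at most $(k+1)+K\cdot(1/K)=k+2$ rounds in expectation. For a guess $K\ge K^*$, the next guess $K^2$ is tried with probability at most $1/K$. Since $\sum(\log K)/K=O(1)$ over all guesses, the calls after $K^*$ add $O(nd)$ expected queries and $O(ndk)$ expected time.
\end{remark}

\section{Skyline Computation in High Dimension}\label{sec:high}

The assumption $K\ge d$ served only to make it likely that none of the $d$ lists of a table is faulty. When $d$ is much larger than $K$, a small fraction of the lists may well be faulty. We keep the algorithm and its tables, and spend a few queries on checking each reading.

For an ordered pair of points $(p,q)$, call $i\in\{1,\dots,d+1\}$ \emph{positive} if $i=d+1$ or $p_i>q_i$. Let $w(p,q)$ be the least positive index. The two values $w(p,q)$ and $w(q,p)$ determine the result of a reading. If they are equal, the points agree in all coordinates. If $w(p,q)<w(q,p)$, then $p$ is lexicographically larger, and it strictly dominates $q$ exactly when $w(q,p)=d+1$.

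A \emph{checked reading} computes each of the two values as follows.
\begin{enumerate}
\item Among the indices that are positive according to the table, including $d+1$, keep the $\lceil d/K\rceil$ smallest as \emph{candidates} (or all of them, if there are fewer).
\item Return the best candidate, found by $\nmax$ with error probability $\eps$. Here truly positive indices are better than the others, and within each class smaller indices are better.
\end{enumerate}
In step~2, two candidates can be compared with error probability at most $1/3$ by two majority votes of constant size. Since $\lceil d/K\rceil-1<d/K$, a checked reading takes $O((d/K)\log K)$ queries, and still $O(d)$ time.

\begin{lemma}\label{lem:checked}
Consider a table on which at most $2K^4$ checked readings are made. Let $Y\subseteq X$ be a set of at most $2K^3$ points, fixed before the table is built. The probability that some checked reading of two points of $Y$ is wrong is at most $5K^6\eps$.
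\end{lemma}
\begin{proof}
We exclude three events.
\begin{itemize}
\item At least $d/K$ lists become faulty. By~\eqref{eq:table} and Markov's inequality, this has probability at most $K\eps$.
\item For some $p,q\in Y$ with $w(p,q)\le d$, list $w(p,q)$ becomes faulty. This has probability at most $|Y|^2\eps\le4K^6\eps$.
\item One of the calls to $\nmax$ in step~2 fails. This has probability at most $4K^4\eps$.
\end{itemize}
As $K\ge3$, these bounds sum to at most $5K^6\eps$. Suppose that none of the events occurs, and consider a reading of $p,q\in Y$. The table reports $w(p,q)$ as positive. Any smaller index that it reports as positive belongs to a faulty list, so there are fewer than $d/K$ such indices. Hence $w(p,q)$ is a candidate. It is the best one, so step~2 returns it.
\end{proof}

\begin{theorem}\label{thm:high}
Let $\delta\in(0,1/2)$ and $K_0=\lceil2/\delta\rceil$, and let all readings be checked. With probability at least $1-\delta$, $\guesssky(X,K_0)$ returns $\sky(X)$ using $O(nd\log(k/\delta))$ queries and $O(nd\log(k/\delta)+ndk)$ time. Both bounds also hold in expectation.
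\end{theorem}
\begin{proof}
We show that with checked readings, Theorem~\ref{thm:bounded} holds for every $K\ge3$. The proof of Theorem~\ref{thm:main} and Remark~\ref{rem:expect} then apply with the new value of $K_0$.

For (a), a group $G$ makes at most $2|G|$ readings per round on lines~\ref{line:nominate} and~\ref{line:mark}. This amounts to at most $2K^4$ readings per group and $2nK$ in total, which add $O(nd\log K)$ queries. A comparison on line~\ref{line:max} still costs $O(Kd\log K)$. The time bound is unchanged.

For (b), apply Lemma~\ref{lem:checked} to the table of the group $G$ containing $s_j$, with $Y=G\cup S_{j-1}$. This set does not depend on the answers to the queries. If the earlier rounds were right, it contains every point that $G$ reads up to its nomination in round $j$. Apply the lemma also to each table on line~\ref{line:max}, with $Y=S\cup\{p,q\}$. The earlier argument now goes through with $5K^6\eps\le1/3$ in place of $d\eps$. The probability of failure is at most $K(5K^6\eps+\eps)\le6/K^3\le1/K$.
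\end{proof}

Both bounds in Theorem~\ref{thm:high} are $O(ndk\log(k/\delta))$, so it implies the theorem of~\cite{GMMV20} for high dimensions.

\begin{remark}
Suppose that comparisons are exact, and take $\delta=1/3$. The execution is then deterministic and succeeds with positive probability, so it always succeeds. Hence $O(nd\log(k+1))$ exact comparisons suffice in the worst case, in every dimension.
\end{remark}

\section{Conclusion}

Grouping reduces the noisy skyline problem to noisy searching and maximum finding, with a union bound over only the groups that contain skyline points. The resulting bound is $O(nd\log(k/\delta))$ queries for all $d$. We have not determined whether it is optimal when $d$ is much larger than $k$, or whether the term $ndk$ in the running time can be reduced.

\begin{thebibliography}{10}

\bibitem{BKS01}
S.~B\"orzs\"onyi, D.~Kossmann and K.~Stocker.
The skyline operator.
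In \emph{Proc.\ ICDE}, pages 421--430, 2001.

\bibitem{Cabello21}
S.~Cabello.
Faster distance-based representative skyline and $k$-center along Pareto front in the plane.
arXiv:2012.15381.

\bibitem{Chan96}
T.~M. Chan.
Optimal output-sensitive convex hull algorithms in two and three dimensions.
\emph{Discrete \& Computational Geometry}, 16(4):361--368, 1996.

\bibitem{EGS25}
D.~Eppstein, M.~T. Goodrich and V.~Sridhar.
Computational geometry with probabilistically noisy primitive operations.
In \emph{Proc.\ WADS}, 2025. arXiv:2501.07707.

\bibitem{FRPU94}
U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal.
Computing with noisy information.
\emph{SIAM Journal on Computing}, 23(5):1001--1018, 1994.

\bibitem{GMMV20}
B.~Groz, F.~Mallmann-Trenn, C.~Mathieu and V.~Verdugo.
Skyline computation with noisy comparisons.
In \emph{Proc.\ IWOCA}, 2020. arXiv:1710.02058.

\bibitem{GM15}
B.~Groz and T.~Milo.
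Skyline queries with noisy comparisons.
In \emph{Proc.\ PODS}, pages 185--198, 2015.

\bibitem{KLP75}
H.~T. Kung, F.~Luccio and F.~P. Preparata.
On finding the maxima of a set of vectors.
\emph{Journal of the ACM}, 22(4):469--476, 1975.

\bibitem{MMV17}
F.~Mallmann-Trenn, C.~Mathieu and V.~Verdugo.
Skyline computation with noisy comparisons.
arXiv:1710.02058, version of October 2017.

\bibitem{Nielsen96}
F.~Nielsen.
Output-sensitive peeling of convex and maximal layers.
\emph{Information Processing Letters}, 59:255--259, 1996.

\end{thebibliography}
\end{document}
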